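\documentclass{amsart}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\ul}{\underline{u}}
\def\dd{{\rm d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Bid densities under vanishing losses]{Some electricity auctions whose
bid densities oscillate as the losses vanish}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 91B26}
\keywords{Bayesian games, Electricity markets, First price auctions,
Pass-through, Quadratic losses, Total variation.}

\begin{abstract}
We let the resistance go to zero in the two-node electricity auction with
quadratic losses, for independent private costs with continuous positive
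densities on a common interval. The game tends to a first price auction. We
prove that, when demand is known, the pair of equilibrium bid distributions
nevertheless has no limit point in total variation. If moreover the costs share
a log-concave density, the bid density of every pure equilibrium is asymptotic
to that of the first price auction modulated by a square wave, with vanishing
period and an explicit, non-vanishing amplitude. For a bounded random demand
with bounded density, we give one Fourier condition that rules out limit points
and one that guarantees them. When demand is uniform on an interval, limit
points exist if and only if the interval starts at zero.
\end{abstract}

\maketitle

\section{Introduction}

Two producers at the ends of a lossy line compete on price, but the cheaper one
takes the whole market only if its advantage pays for the losses. As the
resistance $r$ of the line decreases, the required advantage shrinks. Heymann
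and Jofr\'e \cite{HJ23}, for whom this market is the running example, remark
that one obtains a first price auction in the limit. Do the equilibria follow
the game to its limit? Would someone who records the bids on a nearly lossless
line see the bids of a first price auction?

The two questions have different answers. The losses act as a moving average on
the rival's bid density. A moving average cancels some frequencies, so a
producer's incentives barely react to oscillations of that density at those
frequencies. We show that such oscillations can be forced by the lowest bid and
spread over the whole range of bids, with an amplitude that does not go to zero
with $r$.

\textbf{Markets with quadratic losses.}
The model comes from Escobar and Jofr\'e \cite{EJ10}, who show that losses
create market power. Optimal mechanisms with private costs are derived in
\cite{HJ19}, where the variant with demand revealed after the bids is also
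mentioned. In \cite{HJ23}, existence, uniqueness and the convergence of a
gradient dynamic are obtained from increasing differences. To apply these
results to the market, the authors exclude corner allocations. On a fixed range
of bids this cannot be done once $r$ is small. More recently, Su and Xu
\cite{SX25} obtain a unique continuous equilibrium for general Bayesian games
under concavity and Lipschitz conditions. Payoffs with corner allocations are
not concave, and we will see that continuity can fail.

\textbf{First price auctions.}
The limit game is Bertrand competition with unknown costs \cite{Spulber} and
inelastic demand. For existence we use the monotonicity of best replies, in the
spirit of Athey \cite{Athey}. To identify the limit we borrow a crossing
argument from Chawla and Hartline \cite{CH13}. The bid density matters in
applications: it determines the pass-through of costs, and Guerre, Perrigne and
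Vuong \cite{GPV} recover private values from it.

\textbf{Smoothed auctions and contests.}
The closest work we know is that of Che and Gale \cite{CG00} on complete
information contests with a piecewise linear success function. They find mixed
equilibria with evenly spaced mass points, which converge to the equilibrium of
the all-pay auction. Ewerhart \cite{Ewerhart} gives conditions under which all
equilibria of a contest with small noise have the payoffs and the revenue of
the all-pay auction. With private values, Kohring, Pieroth and Bichler
\cite{KPB} show that sufficiently regular equilibria of a softmax-smoothed
auction are approximate equilibria of the original auction. These are
robustness results for payoffs or for weak limits. We know of no earlier result
on the limit of the bid density in a smoothed Bayesian auction.

\textbf{Oscillations in centered schemes.}
With known demand, the equilibrium conditions contain a leapfrog scheme. Its
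alternating mode is classical \cite{Gragg}, and so is the idea that such modes
carry energy away from a boundary \cite{Trefethen}. Our game has no grid, its
equations hold only on the unknown support of the bids, and with random demand
there is no recurrence at all.

\textbf{Contributions.}
We work with two producers whose costs are independent and have continuous
positive densities on the same interval. All the results hold for every pure
equilibrium, symmetric or not. We give a condition on the law of the demand
under which the bid distributions cannot converge in total variation, and
another under which they do, along subsequences. Neither condition involves the
costs. The first covers the known demand of \cite{HJ23}, and together they
settle the case of uniform demand. For known demand and a common log-concave
cost density, we compute the oscillation. For some other smooth cost densities,
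we show that every equilibrium is discontinuous when $r$ is small.

The game and the four theorems are stated in \S\ref{sec:game} and applied in
\S\ref{sec:application}. Sections \ref{sec:bids} to \ref{sec:wave} each prove
one theorem.

\section{Game presentation and main results}
\label{sec:game}

\subsection{Game presentation}

There are two producers, written $i$ and $j\neq i$, and a demand $d$ at each
node. Bids lie in $[b_*,b^*]$. Following \cite{HJ23}, set
\[
F(x,y)=d+\frac1{2r}\Big(\frac{x-y}{x+y}\Big)^2-\frac1r\,\frac{x-y}{x+y},
\qquad \tau_d=1-\sqrt{1-2rd},\qquad \bar q_d=\frac{2\tau_d}{r}.
\]
A producer who bids $x$ against $y$ supplies $K_d(x,y)$. This quantity is $0$
if $F(x,y)<0$, it is $\bar q_d$ if $F(y,x)<0$, and it is $F(x,y)$ otherwise.
With cost $c$, the payoff is $(x-c)K_d(x,y)$. The following assumptions are in
force throughout.

\begin{assumption}[Costs]
The costs are private and independent. Their distribution functions $P_1,P_2$
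have continuous positive densities $p_1,p_2$ on $[c_*,c^*]$, where
$0<b_*\le c_*<c^*<b^*$.
\end{assumption}

\begin{assumption}[Demand]
Either $d=1$ (known demand), or $d$ is independent of the costs, is revealed
after the bids, and has a bounded density on $[0,1]$ and essential supremum
$1$ (random demand).
\end{assumption}

The value $1$ is a choice of unit, since $rK_d$ depends on $(r,d)$ only through
$rd$. Both producers are active when $|\log(y/x)|<\e_d$, where
\[
\e_d=\log\frac{1+\tau_d}{1-\tau_d}.
\]
We write $\e=\e_1$, so that $\e\sim2r$ as $r\to0$.

\subsection{Definitions}

\begin{definition}[Equilibrium, Vanishing sequence]
An equilibrium is a pair of measurable maps
$\sigma_i:[c_*,c^*]\to[b_*,b^*]$ such that the bid of every type maximizes its
expected payoff. A vanishing sequence is a sequence of resistances $r\to0$,
with an equilibrium for each of them.
\end{definition}

We omit the index of the sequence. We denote by $\mu_i$ the law of the
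\emph{logarithm} of the bid of $i$, by $G_i$ its distribution function, by
$X_i$ its support, and we set $u_i=\min X_i$. Taking logarithms does not change
total variation distances.

\begin{definition}[First price auction]
In the first price auction, the lowest bidder supplies one unit and is paid its
bid. When $P_1=P_2=P$, the symmetric equilibrium of this auction is
\[
\beta(c)=c+m(c),\qquad m(c)=\frac1{1-P(c)}\int_c^{c^*}(1-P),\qquad m(c^*)=0 .
\]
\end{definition}

\subsection{Main results}

The first result is the expected one.

\begin{theorem}[Convergence of the bids]
\label{th:bids}
For $r$ small enough an equilibrium exists, and in every equilibrium
$\sigma_i$ is strictly increasing and $\mu_i$ has a bounded density $g_i$.
Every vanishing sequence has a subsequence that converges pointwise to an
equilibrium of the first price auction. If $P_1=P_2$, then
$\sigma_i\to\beta$ uniformly along every vanishing sequence.
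\end{theorem}

The next two results involve the sine transform of the demand,
\[
S(\xi)=\E\sin(\xi d).
\]

\begin{theorem}[No limit in total variation]
\label{th:failure}
Assume one of the following:
\begin{itemize}
\item[(a)] $S(\xi)=0$ for some $\xi>0$ with $\xi^2\,\E d^3<12\,\E d$. This
holds for known demand, with $\xi=\pi$.
\item[(b)] $d$ is uniform on $[d_0,1]$ with $0<d_0<1$.
\end{itemize}
Then there is no vanishing sequence along which both $\mu_1$ and $\mu_2$
converge in total variation.
\end{theorem}

\begin{theorem}[Convergence in total variation]
\label{th:tv}
Assume that demand is random and that $S$ has no simple zero in $(0,\infty)$.
Then every vanishing sequence has a subsequence along which $\mu_1$ and $\mu_2$
converge in total variation to the log-bid distributions of an equilibrium of
the first price auction.
\end{theorem}

When $P_1=P_2=P$, let $\bar g$ be the density of $\log\beta(c)$, and set
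\[
A(c)=\Big(\frac{m(c)}{m(c_*)}\Big)^{2}\Big(\frac{\beta(c_*)}{\beta(c)}\Big)^{3/2}.
\]
We also regard $A$ as a function of $u=\log\beta(c)$.

\begin{theorem}[Square wave]
\label{th:wave}
Assume that demand is known and that $P_1=P_2=P$.
\begin{itemize}
\item[(a)] If $A'(c_*)<0$ and $A<1$ on $(c_*,c^*)$, then along every vanishing
sequence and for $i=1,2$,
\[
\int\Big|g_i(u)-\bar g(u)\Big(1+(-1)^{\lfloor (u-u_i)/\e\rfloor}A(u)\Big)\Big|
\,\dd u\longrightarrow0 .
\]
In particular, the total variation distance between $\mu_i$ and
$\bar g\,\dd u$ tends to $\frac12\int A\,\dd P$.
\item[(b)] If $A(c)>1$ for some $c$, then for $r$ small enough every
equilibrium contains a discontinuous strategy.
\end{itemize}
\end{theorem}

\section{Application}
\label{sec:application}

\textbf{Known demand.}
If the common density $p$ is log-concave, then $m$ is nonincreasing
\cite{BB05}. Since $\beta'=pm/(1-P)>0$, Theorem \ref{th:wave}(a) applies. For
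costs uniform on $[1,2]$ we have
\[
\beta(c)=1+\frac c2,\qquad A(c)=(2-c)^2\Big(\frac3{2+c}\Big)^{3/2},\qquad
\frac12\int_1^2A=111-64\sqrt3\approx0.149 .
\]
Cut the log-bids into consecutive bands of width $\e$, starting at $u_i$. In
the limit, the first, third, fifth, \dots\ bands receive about $65\%$ of the
bids, against $50\%$ in the first price auction.

The pass-through of costs is $\sigma_i'=\sigma_i\,p/g_i(\log\sigma_i)$ almost
everywhere. Up to an error that vanishes in probability, it therefore
alternates between
\[
\frac{\beta'(c)}{1+A(c)}\qquad\text{and}\qquad\frac{\beta'(c)}{1-A(c)} .
\]
In the example $\beta'=1/2$, while these two values approach $1/4$ and
$+\infty$ at low costs. Likewise, the formula $e^u(1-G_i)/g_i$ for the markup
\cite{GPV}, applied to the exact bid distribution, returns $m/(1\pm A)$ in
place of $m$.

For a general density,
$A'/A=\frac2m\big(\beta'(1-\frac{3m}{4\beta})-1\big)$. Hence Theorem
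\ref{th:wave}(b) applies as soon as $p(c_*)(\E c-c_*)\ge4$, however smooth $p$
is.

\textbf{Random demand.}
A little uncertainty does not restore convergence. If $d\ge0.91$ almost surely,
then $S(\pi/0.91)\le0$ and $(\pi/0.91)^2<12$, so Theorem \ref{th:failure}(a)
applies. If instead $d$ has a nonincreasing density on $(0,1)$, then $S\ge0$ on
$(0,\infty)$, and Theorem \ref{th:tv} applies. In particular, \emph{for $d$
uniform on $[d_0,1]$, the pair of bid distributions has limit points in total
variation if and only if $d_0=0$.}

\section{Convergence of the bids}
\label{sec:bids}

Throughout the proofs $r$ is small. Unless stated otherwise, $C$ denotes a
positive constant that depends neither on $r$ nor on the equilibrium.

\subsection{General preliminary results}

With $z=\log(y/x)$ we have $2rF=(1+\tanh\frac z2)^2-(1-\tau_d)^2$. The expected
share $k(z)=\E K_d(x,y)/\E\bar q_d$ therefore increases from $0$ to $1$ on
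$[-\e,\e]$, with $\frac14\le k(0)\le\frac12$ and with derivative
\begin{equation}
\label{eq:rho}
\rho(z)=e^{z/2}\rho_0(z),\qquad
\rho_0(z)=\frac{\Pp(\e_d>|z|)}{4\,\E\tau_d\,\cosh^3(z/2)}\le\frac C\e .
\end{equation}
The function $\rho_0$ is even, and $\rho$ is nondecreasing on $(-\infty,0]$.
For random demand, both are $C\e^{-2}$-Lipschitz. For known demand, they are
Lipschitz apart from an upward jump at $-\e$ and a downward jump at $\e$.

The limiting shape of $\rho$ is an even probability density $\phi$ on
$[-1,1]$. This density, its Fourier transform and its variance are
\[
\phi(x)=\frac{\Pp(d>|x|)}{2\,\E d},\qquad
\hat\phi(\xi)=\frac{S(\xi)}{\xi\,\E d},\qquad V=\frac{\E d^3}{3\,\E d}.
\]
Let $\Phi$ be its distribution function and $\phi_\e=\e^{-1}\phi(\cdot/\e)$.
The map $d\mapsto\e_d/\e$ is within $O(\e)$ of the identity in $C^1[0,1]$.
Hence $\|\rho-\phi_\e\|_{L^1}=O(\e)$, and
\begin{equation}
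\label{eq:kPhi}
|k(z)-\Phi(z/\e)|\le C\e\,\mathbf 1_{|z|\le\e}.
\end{equation}
Given an equilibrium, we set
\begin{gather*}
Q_i(u)=\int k(v-u)\,\mu_i^{\rm r}(\dd v),\qquad
D_i(u)=\int\rho(v-u)\,\mu_i^{\rm r}(\dd v),\\
c_i(u)=P_i^{-1}(G_i(u)),\qquad \ell_i(u)=1-e^{-u}c_i(u),
\end{gather*}
where $\mu_i^{\rm r}=\mu_j$ is the law of the rival's log-bid. Type $c$
maximizes $(e^u-c)Q_i(u)$, and we call $U_i(c)$ the maximum.

\begin{lemma}[Regularity]
\label{lem:reg}
In every equilibrium, $\sigma_i$ is strictly increasing,
$c<\sigma_i(c)\le c^*/(1-\e)$, and $U_i(c)\ge(c^*-c)^2/C$. The function $G_i$
is Lipschitz, and
\begin{equation}
\label{eq:foc}
\ell_iD_i=Q_i>0\quad\text{and}\quad U_i(c_i)=e^u\ell_iQ_i\qquad\text{on }X_i.
\end{equation}
In particular, every point of $X_i$ is at distance less than $\e$ from $X_j$.
\end{lemma}

\begin{proof}
\emph{Profits.} Suppose that $U_i(c)=0$ for some $c<c^*$. Then $j$ bids at most
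$c$ almost surely. The types of $i$ above $c$ have zero share, since otherwise
$c$ would gain by imitating them. They thus bid above almost all the bids of
$j$. So almost every type of $j$ has a positive share, and those above $c$ lose
money, which is impossible.

Hence $\sigma_i(c)>c$ for $c<c^*$ and $i=1,2$. It follows that
$Q_i(\log c^*)>0$, and so $U_i(c^*)>0$ as well. The bid $x=(c+c^*)/2$ obtains a
share of at least $(1-P_j(x))/4$, which gives the lower bound on $U_i$.

\emph{Monotonicity.} Adding the incentive constraints of two types $c<c'$ shows
that the share of $c$ is at least that of $c'$. If $c$ made the higher bid, the
shares would be equal and positive, and $c'$ would prefer that bid. So
$\sigma_i$ is nondecreasing.

\emph{Highest bid.} Let $u=\log\sigma_i(c^*)$ be the highest log-bid of the two
producers. For $z\le0$ we have $k(z)\le\e\rho(z+)$, so
$Q_i(u)\le\e|Q_i'(u-)|$. Optimality gives
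$(1-c^*e^{-u})|Q_i'(u-)|\le Q_i(u)$. Thus $1-c^*e^{-u}\le\e$, and all bids are
interior.

\emph{Atoms.} If two types use the log-bid $u$, their one-sided first order
conditions force $|Q_i'(u-)|<|Q_i'(u+)|$. This is only possible if demand is
known and $\mu_j$ has an atom at $u+\e$. Repeating the argument would give
unbounded bids. So there are no atoms, $\sigma_i$ is strictly increasing, and
$Q_i$ is $C^1$ with $Q_i'=-D_i$. By continuity, each $u\in X_i$ is optimal for
the type $c_i(u)$. This gives \eqref{eq:foc}.

\emph{Density.} In this step constants may depend on the equilibrium. On $X_i$
we have $c_i=e^u(1-Q_i/D_i)$ and $D_i\ge U_i(c^*)/b^*$. For $u<u'$ in $X_i$,
this yields
\[
c_i(u')-c_i(u)\le C(u'-u)+C\big(D_i(u')-D_i(u)\big)_+
\le C\big(u'-u+\mu_j[u+\e,u'+\e]\big).
\]
Hence $\mu_i(I)\le C(|I|+\mu_j(I+\e))$ for every interval $I$. After a bounded
number of shifts, an interval of log-bids leaves both supports. Iterating gives
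$\mu_i(I)\le C|I|$.
\end{proof}

We choose the density $g_i$ so that it vanishes outside $X_i$.

\begin{lemma}[No concentration]
\label{lem:mass}
For each $\delta>0$ there is a $C$ such that, for $r$ small and
$G_i(u)\le1-\delta$, we have $\mu_i[u-\e,u]\le C\e$. If in addition
$u\in X_i$, then $\ell_i(u)$, $Q_i(u)$ and $D_i(u)$ lie in $[1/C,C]$.
\end{lemma}

\begin{proof}
We may assume that $u\in X_i$. The second claim follows from \eqref{eq:foc},
from the lower bound on $U_i$, and from $\ell_i,Q_i\le1$. The type $c_i(u)$
does not gain by moving to $u-3\e$, so
\begin{equation}
\label{eq:undercut}
\tfrac12\,\mu_j[u-2\e,u]\le Q_i(u-3\e)-Q_i(u)\le C\e .
\end{equation}
Therefore $1-G_j(u)\ge Q_i(u)-C\e\ge1/C$. So the second claim and
\eqref{eq:undercut}, with the producers exchanged, hold at every $v\in X_j$
such that $G_j(v)\le G_j(u)$.

If $X_j$ meets $[u,u+\e]$, we apply \eqref{eq:undercut} at the first such point
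and we are done. Otherwise, $D_i(u)\ge1/C$ and \eqref{eq:undercut} provide a
point $v\in X_j\cap[u-\e,u]$ with $\rho(v-u)\ge1/(C\e)$. By \eqref{eq:rho},
$\rho\ge1/(C\e)$ on $[0,u-v]$. Then $D_j(v)\le C$ gives $\mu_i[v,u]\le C\e$,
and \eqref{eq:undercut} at $v$ gives $\mu_i[u-\e,v]\le C\e$.
\end{proof}

\subsection{Proof of Theorem \ref{th:bids}}

\emph{Existence.} Let $\mathcal L_i$ be the convex, weakly compact set of laws
on $[b_*,b^*]$ that dominate $P_i$ in the first order. Against a law in
$\mathcal L_j$, every type of $i$ can earn a positive profit. As in Lemma
\ref{lem:reg}, every selection of best replies is then nondecreasing and above
cost. So the best reply is unique for all but countably many types, and its law
is in $\mathcal L_i$. This law depends continuously on that of the rival, by
Berge's theorem and dominated convergence. The Schauder--Tychonoff theorem
gives a fixed point in $\mathcal L_1\times\mathcal L_2$, hence an equilibrium.

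\emph{Limit.} By Helly's theorem, $\sigma_i\to\bar\sigma_i$ pointwise along a
subsequence, and $c\le\bar\sigma_i(c)\le c^*$. Lemma \ref{lem:mass} gives
$\mu_i(I)\le C_\delta(|I|+\e)+\delta$ for every interval $I$. The distribution
function $\bar G_i$ of $\log\bar\sigma_i$ is therefore continuous. It follows
that $G_i\to\bar G_i$ and $Q_i\to1-\bar G_j$ uniformly. Thus $\bar\sigma$ is an
equilibrium of the first price auction, and $U_i$ converges uniformly to its
profit function $\bar U_i$. We also have
$\bar G_i(\log\bar\sigma_i(c))=P_i(c)$ and, by the envelope theorem,
\[
\bar U_i(c)=\int_c^{c^*}q_i,\qquad q_i=1-\bar G_j(\log\bar\sigma_i).
\]

\emph{Identical laws.} We argue as in \cite{CH13}. Suppose that
$\bar G_1>\bar G_2$ on a maximal interval $(v,v')$, with common values
$P(c)<P(c')$ at its ends. The types in $(c,c')$ bid in this interval, so
$q_1>1-P>q_2$ on $(c,c')$. Hence
\[
\bar U_1(c)-\bar U_1(c')>\bar U_2(c)-\bar U_2(c').
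\]
Since $\bar G_1>P(c)$ to the right of $v$, we have
$\log\bar\sigma_1(c+)=v$. So $\bar U_1(c)=(e^v-c)(1-P(c))\le\bar U_2(c)$. In
the same way $\log\bar\sigma_2(c'-)=v'$ and $\bar U_2(c')\le\bar U_1(c')$. This
is a contradiction.

By symmetry $\bar G_1=\bar G_2$. Then $q_i=1-P$ and
$\bar\sigma_i=c+\bar U_i/q_i=\beta$. The convergence is uniform because the
$\sigma_i$ are monotone and $\beta$ is continuous. \qed

\subsection{The regret of unused bids}
\label{sec:regret}

In the rest of the paper we fix a vanishing sequence. We pass to a subsequence
that converges as above and along which $u_1$ has a limit $\ul$. Since
$|u_1-u_2|<\e$, $u_2$ has the same limit. Since $\bar G_i$ is continuous,
$\ul<\bar u:=\log c^*$.

Fix $L\in(\ul,\bar u)$ and a small neighbourhood $J$ of $[\ul,L]$. Constants
may now depend on $L$. As $G_i(u)\le P_i(e^u)$, Lemma \ref{lem:mass} applies on
$J$. So intervals of length $\e$ have mass $O(\e)$ there, and $D_i\le C$.
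Moreover $\ell_i\ge1/C$ on $J$, because $\ell_i$ increases across the gaps of
$X_i$ and equals $1-c_*e^{-u}$ to the left of $u_i$. On $J$ we define
\[
\tilde Q_i=\frac{U_i(c_i)}{e^u-c_i},\qquad N_i=\tilde Q_i-Q_i,\qquad
\lambda_j=\frac{\tilde Q_i}{\ell_i},\qquad w_j=G_j+\tilde Q_i-1 .
\]
Here $\tilde Q_i(u)$ is the share that would make $u$ optimal for the type
$c_i(u)$. Thus $N_i\ge0$, with equality on $X_i$. We also set
\[
f_i=e^{u/2}g_i,\quad h_j=e^{u/2}\lambda_j,\quad
\alpha_i=\frac{\lambda_j}{e^u\ell_i\,p_i(c_i)},\quad
\zeta_i=e^{3u/2}p_i(c_i)\Big(2-\frac32\ell_i\Big).
\]
The functions $\lambda_j,\alpha_i,\zeta_i$ converge uniformly on $J$ to
continuous positive limits $\bar\lambda_j,\bar\alpha_i,\bar\zeta_i$.

\begin{lemma}
\label{lem:regret}
The following hold on a neighbourhood of $[\ul,L]$.
\begin{itemize}
\item[(i)] $\tilde Q_i'=-\lambda_j$, and almost everywhere
$w_j'=g_j-\lambda_j$ and $h_j'=\alpha_i(f_i-\zeta_i)$.
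\item[(ii)] $\rho_0*f_j=e^{u/2}D_i$, and this equals $h_j$ on $X_i$. Hence
\begin{equation}
\label{eq:diff}
(\rho_0*f_j)'=\alpha_i(f_i-\zeta_i)\qquad\text{almost everywhere on }X_i .
\end{equation}
\item[(iii)] $\phi_\e*w_j=N_i+O(\e^2)$.
\item[(iv)] For each fixed $C_0$, $N_i$ and $w_j$ are $O(\e)$ on
$[u_1-C_0\e,L]$.
\end{itemize}
Moreover $\bar G_j$ has the density
$\bar g_j=\bar\lambda_j\mathbf 1_{(\ul,\bar u)}$, and
$\bar f_j=e^{u/2}\bar g_j$ satisfies
\begin{equation}
\label{eq:ode}
\bar f_j'=\bar\alpha_i(\bar f_i-\bar\zeta_i)\qquad\text{on }(\ul,\bar u).
\end{equation}
\end{lemma}

\begin{proof}
Two Lipschitz functions that agree on a set have the same derivative almost
everywhere on that set. So $\tilde Q_i'=-D_i=-\lambda_j$ almost everywhere on
$X_i$. Outside $X_i$, $c_i$ is locally constant and a direct computation gives
the same formula. Together with $\ell_i'=1-\ell_i-e^{-u}g_i/p_i(c_i)$, this
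yields (i). Item (ii) follows from \eqref{eq:rho} and \eqref{eq:foc}.

By \eqref{eq:kPhi} and Lemma \ref{lem:mass},
$\phi_\e*G_j=1-Q_i+O(\e^2)$. By (i), $\lambda_j$ varies by $O(\e)$ on intervals
of length $\e$. As $\phi$ is even, it follows that
$\phi_\e*\tilde Q_i=\tilde Q_i+O(\e^2)$. This proves (iii).

The derivative $N_i'=D_i-\lambda_j$ is bounded. At distance more than $2\e$
from $X_i$ it is negative, because $D_i=0$ there by Lemma \ref{lem:reg}. So in
each gap of $X_i$, the function $N_i$ increases on a set of length at most
$4\e$. This gives the bound on $N_i$ in (iv). The bound on $w_j$ follows from
(iii), since $w_j-\phi_\e*w_j=O(\e)$.

Finally, $w_j\to0$ on $(\ul,L]$ identifies $\bar g_j$, as $L$ is arbitrary.
Equation \eqref{eq:ode} is the weak limit of the last identity in (i).
\end{proof}

The function $\Psi=\Phi-\mathbf 1_{[0,\infty)}$ is odd and supported in
$[-1,1]$. Define
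\[
\mathcal F(v)=w_1(v)w_2(v)+\iint_{s<v<t}\Psi\Big(\frac{s-t}\e\Big)
\big(w_1'(s)w_2'(t)+w_2'(s)w_1'(t)\big)\,\dd s\,\dd t .
\]

\begin{lemma}[Balance law]
\label{lem:balance}
For $u_1-C_0\e\le v_-<v_+\le L$,
\[
\sum_{i}\int_{v_-}^{v_+}\lambda_iN_i
=\mathcal F(v_-)-\mathcal F(v_+)+O\big(\e^2(v_+-v_-+\e)\big).
\]
In particular $\int_{v_-}^{v_+}N_i=O(\e^2)$.
\end{lemma}

\begin{proof}
We have $\phi_\e*w=w+\Psi(\cdot/\e)*w'$, and the integrand in $\mathcal F$ is
antisymmetric in $(s,t)$. Therefore
\[
\mathcal F'=\sum_i(\phi_\e*w_j)\,w_i'
=\sum_i\big(N_i+O(\e^2)\big)(g_i-\lambda_i).
\]
We integrate and use $N_ig_i=0$. The last claim holds because
$\mathcal F=O(\e^2)$, by Lemmas \ref{lem:mass} and \ref{lem:regret}(iv).
\end{proof}

\section{No limit in total variation}
\label{sec:failure}

If the densities converge, the balance law bounds the regret near the lowest
bid from above, and the zeros of $S$ bound it from below. We show that the two
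bounds are incompatible.

\begin{proof}[Proof of Theorem \ref{th:failure}]
Suppose that both $g_i$ converge in $L^1$. Along the subsequence of
\S\ref{sec:regret} the limits are the $\bar g_i$, so that
$\delta_r=\int_{\ul}^L(|w_1'|+|w_2'|)\to0$. Set
$\gamma_i=\bar\lambda_i(\ul)>0$.

\emph{Step 1: the right endpoint.} Choose $\eta_r\to0$ such that
$(\delta_r+\e+|u_1-\ul|)/\eta_r\to0$. By averaging, there is a point
$v_+\in[\ul+\eta_r,\ul+2\eta_r]$ with
\[
\int_{v_+-2\e}^{v_++2\e}\big(|w_1'|+|w_2'|\big)=o(\e).
\]
Outside $X_i$ we have $|w_i'|=\lambda_i\ge1/C$. So $X_i$ meets
$[v_+-\e,v_++\e]$, and $N_i$ vanishes at a point of this interval. Lemma
\ref{lem:regret}(iii) then gives
\begin{equation}
\label{eq:right}
w_1,w_2=o(\e)\ \text{ on }[v_+-2\e,v_++2\e],\qquad\mathcal F(v_+)=o(\e^2).
\end{equation}

\emph{Step 2: the left endpoint.} We have
$0\le1-\tilde Q_i(u_i)\le G_j(u_i+\e)\le C\e$. So $\tilde Q_i$ takes the value
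$1$ at a unique point $a_i\in[u_i-C\e,u_i]$. Set
\[
v_-=\min(a_1,a_2)-2\e,\qquad H_i=(\tilde Q_i-1)_+,\qquad M_i=N_i-H_i .
\]
Note that $M_i=\min(\tilde Q_i,1)-Q_i\ge0$. On $[v_--\e,L]$ we have
\begin{equation}
\label{eq:H}
H_i(u)=(\gamma_j+o(1))(a_i-u)_+ .
\end{equation}
Within $\e$ of $v_-$ there are no bids, so $w_j=H_i$ and
$w_j'=-\gamma_j+o(1)$ there. Since $\int_0^1x\,\Phi(-x)\,\dd x=V/4$, we obtain
\[
\mathcal F(v_-)=\gamma_1\gamma_2\Big((a_1-v_-)(a_2-v_-)+\frac{V\e^2}2\Big)
+o(\e^2).
\]

\emph{Step 3: the upper bound.} Let $\nu_i$ be the image of the positive
measure $(\gamma_j\e^2)^{-1}M_i\mathbf 1_{[v_-,v_+]}\,\dd u$ under the map
$u\mapsto(u-a_i)/\e$. Since $v_\pm\to\ul$ and
$\int_{v_-}^{v_+}N_i=O(\e^2)$, \eqref{eq:H} gives
\[
\int_{v_-}^{v_+}\lambda_iN_i
=\gamma_1\gamma_2\Big(\e^2\nu_i(\R)+\frac{(a_i-v_-)^2}2\Big)+o(\e^2).
\]
By Lemma \ref{lem:balance} and the first two steps,
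\begin{equation}
\label{eq:upper}
\nu_1(\R)+\nu_2(\R)=\frac V2-\frac{(a_1-a_2)^2}{2\e^2}+o(1)\le\frac V2+o(1).
\end{equation}

\emph{Step 4: the zeros of $S$.} We claim that
\begin{equation}
\label{eq:cos}
\int\cos(\xi x)\,\nu_i(\dd x)\longrightarrow\frac1{\xi^2}
\qquad\text{whenever }\xi>0\text{ and }S(\xi)=0 .
\end{equation}
Let $y=w_j-H_i$. By Lemma \ref{lem:regret}(iii),
\[
M_i=\phi_\e*y+(\phi_\e*H_i-H_i)+O(\e^2).
\]
We integrate the three terms against $\cos(\xi(u-a_i)/\e)$ over
$I=[v_-,v_+]$. The last one contributes $o(\e^2)$, because $|I|\to0$.

The function $y$ is zero within $\e$ of $v_-$, and it is $o(\e)$ within $\e$ of
$v_+$ by \eqref{eq:right}. So $\mathbf 1_I(\phi_\e*y)$ and
$\phi_\e*(\mathbf 1_Iy)$ differ by $o(\e^2)$ in $L^1$. The integral of the
latter against the cosine is zero, since $\hat\phi(\xi)=0$.

For the middle term, let $\kappa=\phi*x_--x_-$, where $x_-=\max(-x,0)$. This
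function is even and supported in $[-1,1]$, and $\kappa''$ is $\phi$ minus the
Dirac mass at $0$. Hence $\hat\kappa(\xi)=(1-\hat\phi(\xi))/\xi^2=1/\xi^2$. By
\eqref{eq:H}, the middle term equals $\gamma_j\e\,\kappa((u-a_i)/\e)$ up to
$o(\e^2)$ in $L^1(I)$. This proves \eqref{eq:cos}.

\emph{Step 5: the contradiction.} In case (a), \eqref{eq:cos} gives
$\liminf\nu_i(\R)\ge\xi^{-2}>V/4$ for both producers. This contradicts
\eqref{eq:upper}.

In case (b), write $[d_0,1]=[\bar d-\Delta,\bar d+\Delta]$, with
$\Delta<\bar d$. Then $V=(\bar d^2+\Delta^2)/3$, and $S$ vanishes at all
multiples of $\pi/\bar d$. The Fej\'er kernel is nonnegative, so for every
$n_0$ and $x$,
\[
1\ge2\sum_{n=1}^{n_0}(-1)^{n+1}\Big(1-\frac n{n_0}\Big)
\cos\frac{n\pi x}{\bar d}.
\]
We integrate against $\nu_i$, use \eqref{eq:cos}, and let $n_0\to\infty$:
\[
\liminf\nu_i(\R)\ge\frac{2\bar d^2}{\pi^2}\sum_{n\ge1}\frac{(-1)^{n+1}}{n^2}
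=\frac{\bar d^2}6>\frac{\bar d^2+\Delta^2}{12}=\frac V4 .
\]
This again contradicts \eqref{eq:upper}.
\end{proof}

\section{A sufficient condition for convergence}
\label{sec:tv}

\begin{proof}[Proof of Theorem \ref{th:tv}]
We work along the subsequence of \S\ref{sec:regret}. Local convergence refers
to the interval $(\ul,\bar u)$.

\emph{Step 1: the smoothed densities converge.} Demand is random, so $D_i$ is
$C/\e$-Lipschitz on $J$ by Lemma \ref{lem:mass}. Hence $N_i'=D_i-\lambda_j$
varies by $O(\sqrt\e)$ on intervals of length $\e^{3/2}$, and
\[
|N_i'(u)|\le\e^{-3/2}\big(N_i(u)+N_i(u+\e^{3/2})\big)+C\sqrt\e .
\]
By Lemma \ref{lem:balance}, $N_i'\to0$ in $L^1_{\rm loc}$. Since $N_i'$ is
bounded, Lemma \ref{lem:regret}(ii) gives
\begin{equation}
\label{eq:smooth}
\rho_0*f_j\to\bar f_j\quad\text{in }L^2_{\rm loc}.
\end{equation}

\emph{Step 2: an energy identity.} Let $\chi\ge0$ be smooth, with compact
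support in $(\ul,\bar u)$, and set $\psi(z)=z\rho_0'(z)$. We multiply
\eqref{eq:diff} by $\chi f_i$, which vanishes outside $X_i$, then integrate and
sum over $i$. As $\rho_0'$ is odd,
\begin{equation}
\label{eq:energy}
\begin{split}
\sum_i\int\chi\alpha_if_i(f_i-\zeta_i)
&=\iint(\chi(u)-\chi(v))\rho_0'(u-v)f_1(u)f_2(v)\,\dd u\,\dd v\\
&=\int\chi'f_1\,(\psi*f_2)+O(\e).
\end{split}
\end{equation}
The second equality uses Taylor's formula, the bound $|\rho_0'|\le C\e^{-2}$
and Lemma \ref{lem:mass}. The same bounds show that $\psi*f_2$ is locally
bounded. So the $f_i$ are bounded in $L^2_{\rm loc}$, and they converge weakly
to $\bar f_i$ in that space.

\emph{Step 3: the limit of $\psi*f_2$.} The map $d\mapsto\e_d/\e$ tends to the
identity in $C^1$. By \eqref{eq:rho}, $\e\rho_0(\e\,\cdot)$ therefore tends to
$\phi$ in $W^{1,1}$. Consequently, uniformly in $\xi$,
\[
\hat\rho_0(\xi/\e)\to\hat\phi(\xi),\qquad
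\hat\psi(\xi/\e)\to-(\xi\hat\phi(\xi))'=-S'(\xi)/\E d .
\]
The function $S'$ vanishes at infinity by the Riemann--Lebesgue lemma. By
hypothesis it also vanishes at every zero of $\hat\phi$. So for each $\delta>0$
there is a $C_\delta$ such that $|\hat\psi|\le\delta+C_\delta|\hat\rho_0|$ on
$\R$ when $r$ is small.

Let $y$ be $f_2-\bar f_2$ on a compact subinterval of $(\ul,\bar u)$ whose
interior contains the support of $\chi$, and zero elsewhere. It is bounded in
$L^2$. Also $\rho_0*y\to0$ in $L^2(\R)$, by \eqref{eq:smooth} and because this
function is bounded near the ends of the subinterval. Plancherel's theorem
gives $\psi*y\to0$ in $L^2$. Since $\int\psi\to-1$ and $\|\psi\|_{L^1}\le C$,
we conclude that $\psi*f_2\to-\bar f_2$ in $L^2$ on the support of $\chi$.

\emph{Step 4: conclusion.} We pass to the limit in \eqref{eq:energy}, integrate
by parts and use \eqref{eq:ode}:
\[
\sum_i\int\chi\bar\alpha_if_i^2\longrightarrow
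\sum_i\int\chi\bar\alpha_i\bar\zeta_i\bar f_i+\int\chi(\bar f_1\bar f_2)'
=\sum_i\int\chi\bar\alpha_i\bar f_i^2 .
\]
Together with weak convergence, this gives $f_i\to\bar f_i$ in
$L^2_{\rm loc}$. As $g_i$ and $\bar g_i$ are probability densities, and
$\bar g_i$ is carried by $(\ul,\bar u)$, it follows that $g_i\to\bar g_i$ in
$L^1(\R)$.
\end{proof}

\section{The square wave}
\label{sec:wave}

\subsection{Chains of bids}

We now assume that $d=1$ and $P_1=P_2$. The limits of \S\ref{sec:regret} then
depend neither on $i$ nor on the subsequence, and $\ul=\log\beta(c_*)$. At
$u=\log\beta(c)$ we have
\[
\bar g=\frac{\beta p}{\beta'}=\frac{\beta(1-P)}m,\qquad
\bar\alpha=\frac{\beta}{m\beta'},\qquad
R(u):=\exp\Big(-\int_{\ul}^u\bar\alpha\Big)=\frac{m(1-P)}{m(c_*)} .
\]
Set $f_*=\bar f(\ul+)$. These formulas and \eqref{eq:ode} give
\begin{equation}
\label{eq:A}
A=\frac{f_*R}{\bar f},\qquad
\frac{\dd}{\dd u}\log A=-\bar\alpha\,\frac{2\bar f-\bar\zeta}{\bar f}.
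\end{equation}
Both $m$ and $1-P$ are of order $c^*-c$. So $\beta'$ is bounded away from zero,
$\bar g$ is bounded, and
\begin{equation}
\label{eq:div}
\int_{\ul}^{\bar u}\frac{\dd u}{R(u)}=+\infty .
\end{equation}
In this section we extend $\bar f$ and $R$ slightly to the left of $\ul$, as
solutions of $\bar f'=\bar\alpha(\bar f-\bar\zeta)$ and $R'=-\bar\alpha R$.

On $(-\e,\e)$ we have $\rho_0=(1+O(\e^2))/(2\e)$ and $|\rho_0'|\le C$.
Therefore \eqref{eq:diff} reads
\begin{equation}
\label{eq:leap}
f_j(u+\e)-f_j(u-\e)
=2\e\big(\bar\alpha(u)+o(1)\big)\big(f_i(u)-\bar\zeta(u)+o(1)\big),
\end{equation}
uniformly for almost every $u\in X_i$ with $u\le L$.

Let $I_i=[u_i,u_j+\e)$. These two intervals are nonempty, and their lengths add
up to $2\e$. The \emph{chain} that starts at $s\in I_i$ is defined for
$n\ge-1$ by
\[
s_n=s+n\e,\qquad
y_n=\begin{cases}f_i(s_n)&\text{if $n$ is even,}\\
f_j(s_n)&\text{if $n$ is odd.}\end{cases}
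\]
Thus $y_{-1}=0$. The intervals $I_i+2n\e$ and $I_j+(2n+1)\e$, $n\ge0$,
partition $[u_i,\infty)$, so the chains describe both densities completely. We
discard the null set of chains that meet an exceptional point of
\eqref{eq:leap}. Then \eqref{eq:leap} holds at $s_n\le L$ whenever $y_n>0$.

For each chain we set $B=y_0/2-f_*$. We write $\langle\cdot\rangle$ for the
average over the disjoint union of $I_1$ and $I_2$.

\begin{lemma}
\label{lem:expansion}
If \eqref{eq:leap} holds at $s_0,\dots,s_{n-1}$ and $s_n\le L$, then, uniformly
over the chains and over $n$,
\begin{equation}
\label{eq:expansion}
y_n=\bar f(s_n)+\frac{B}{R(s_n)}+(-1)^n(f_*+B)R(s_n)+o(1)(1+|B|).
\end{equation}
\end{lemma}

\begin{proof}
The functions $\bar f$ and $R$ are $C^1$. By their differential equations, the
explicit part of \eqref{eq:expansion} satisfies the recurrence \eqref{eq:leap}
up to $o(\e)(1+|B|)$. Let $e_n$ be its difference with $y_n$. Since
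$s_0\to\ul$, both $e_{-1}$ and $e_0$ are $o(1)(1+|B|)$. Moreover
\[
\max(|e_{n+1}|,|e_n|)\le(1+C\e)\max(|e_n|,|e_{n-1}|)+o(\e)(1+|B|).
\]
There are $O(1/\e)$ steps, and the claim follows.
\end{proof}

\begin{lemma}
\label{lem:unbroken}
Under the hypotheses of Theorem \ref{th:wave}(a), there is a $\delta>0$ such
that, for $r$ small, every chain with $B\ge-\delta$ has $y_n>0$ for all
$n\ge0$ with $s_n\le L$.
\end{lemma}

\begin{proof}
By \eqref{eq:A} and $A'(c_*)<0$, there is an $L_0\in(\ul,L)$ such that
$2\bar f-\bar\zeta\ge1/C$ near $[\ul,L_0]$. If $\delta<f_*$, then $y_0>0$.
Suppose that $n\ge1$ is the first index with $y_n=0$, and that $s_n\le L$. Then
\eqref{eq:expansion} holds up to $n$.

If $s_n\le L_0$, we use \eqref{eq:leap} at $s_{n-1}$. Since $y_{n-2}\ge0$, it
gives $y_{n-1}\le\bar\zeta(s_n)+o(1)$. On the other hand,
\[
y_{n-1}=y_{n-1}+y_n=2\bar f(s_n)+\frac{2B}{R(s_n)}+o(1)(1+|B|).
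\]
This is impossible when $\delta$ and $r$ are small.

If $s_n>L_0$, then \eqref{eq:expansion} and \eqref{eq:A} give, at the point
$s_n$,
\[
y_n\ge\bar f\,(1-A)+B\Big(\frac1R-R\Big)-o(1)(1+|B|).
\]
Both $\bar f(1-A)$ and $1/R-R$ lie in $[1/C,C]$ on $[L_0,L]$. So $y_n>0$ when
$\delta$ and $r$ are small, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{th:wave}}

We first prove (a). The lowest bids fix the average of $B$, and the total mass
prevents $B$ from being positive.

\emph{Step 1: the lowest bids.} By Lemma \ref{lem:regret}(ii),
$\rho_0*f_i(u_j)=h_i(u_j)\to f_*$. In the window $(u_j-\e,u_j+\e)$, the
function $f_i$ is carried by $I_i$. Hence
\begin{equation}
\label{eq:bottom}
\int_{I_i}f_i=2\e(f_*+o(1)),\qquad i=1,2 .
\end{equation}
Summing over $i$ gives $\langle B\rangle\to0$.

\emph{Step 2: the total mass.} We have
\[
\Big\langle\e\sum_{n\ge0}y_n\Big\rangle=\frac12\int(f_1+f_2)\le\sqrt{b^*}.
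\]
If $B\ge0$, then \eqref{eq:expansion} holds up to $L$ by Lemma
\ref{lem:unbroken}. The alternating terms cancel in pairs, so for $r$ small
\[
\e\sum_{n\ge0}y_n\ge\int_{\ul}^L\Big(\bar f+\frac BR\Big)-o(1)(1+B)
\ge\frac B2\int_{\ul}^L\frac1R .
\]
Thus $\limsup\langle B_+\rangle\le2\sqrt{b^*}/\int_{\ul}^LR^{-1}$. Now $B$ does
not depend on $L$. Letting $L\to\bar u$ and using \eqref{eq:div}, we get
$\langle B_+\rangle\to0$. With Step 1, $\langle|B|\rangle\to0$.

\emph{Step 3: convergence in measure.} It follows that
$\int_{I_i}f_i=2f_*|I_i|+o(\e)$. By \eqref{eq:bottom}, $|I_i|=\e+o(\e)$. So
outside a subset of $[\ul,L]$ of measure $o(1)$, the value $f_i(u)$ is a term
$y_n$ of a chain with $B=o(1)$, and $n$ has the parity of
$\lfloor(u-u_i)/\e\rfloor$. Set
\[
\tilde g_i=\bar g\,\big(1+(-1)^{\lfloor(u-u_i)/\e\rfloor}A\big).
\]
Lemmas \ref{lem:expansion} and \ref{lem:unbroken}, together with \eqref{eq:A},
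show that $g_i-\tilde g_i\to0$ in measure on $[\ul,L]$. As $L$ is arbitrary,
the same holds on $[\ul,\bar u]$.

\emph{Step 4: convergence in $L^1$.} The functions $\tilde g_i$ are uniformly
bounded and supported in $[\ul,\bar u]$, and their integrals tend to $1$.
Bounded convergence gives $\int(\tilde g_i-g_i)_+\to0$. Therefore
\[
\int|g_i-\tilde g_i|=2\int(\tilde g_i-g_i)_++1-\int\tilde g_i\longrightarrow0 .
\]
The value of the distance follows from $|\tilde g_i-\bar g|=A\bar g$.

To prove (b), suppose that both strategies are continuous along a vanishing
sequence. For each $L$ and for $r$ small, $X_i$ then contains $[u_i,L]$. So
\eqref{eq:leap} holds along every chain up to $L$, and Lemma
\ref{lem:unbroken} is not needed. Steps 1 to 3 apply unchanged, and
$g_i-\tilde g_i\to0$ in measure. But $A>1$ on an interval, so
$\tilde g_i\le-1/C$ on a set of measure at least $1/C$. This contradicts
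$g_i\ge0$. \qed

\section{Conclusion and possible extensions}

On a nearly lossless line, the first price auction approximates the equilibrium
bids. Whether it also approximates their density depends on what the producers
know about the demand, and with known demand it does not.

Several questions remain open. Theorems \ref{th:failure} and \ref{th:tv} settle
known and uniform demand, but they do not cover every law for which $S$ has a
simple zero. We have computed the shape of the oscillation only in the setting
of Theorem \ref{th:wave}(a), and without a rate. Our proofs neither use nor
establish uniqueness at fixed $r$. Finally, on a larger network each line has
its own window, and we do not know which frequencies survive.

\end{document}
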